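# Steering the Shape of a Distance-Based Tree Formation with a Single Virtual Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance-based controller on a tree fixes the lengths of the edges and leaves their directions free. We ask which directions a single virtual leader can impose by its motion alone. For the funnel controller of Schaa, Charitidou, Dimarogonas and Berger, we show that the closed loop converges to a kinematic rigid-link model as the funnels shrink. The convergence holds on bounded time intervals for compatible initial data, uniformly in the unknown dynamics and disturbances. We then determine which shapes of this model can be steered into each other, outside a proper algebraic set of shapes, for every tree, all edge lengths and every dimension $n\ge2$. The only restriction is that leaves with the same parent and the same edge length move by a common Möbius transformation. In particular, generic shapes are mutually reachable if, and only if, there are no four such leaves (no three, in the plane).

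## 1. Introduction

Distance-based formation control lets a team of agents organize itself without a common coordinate frame [13]. Trees are attractive interaction graphs for this purpose, since they use the fewest edges and admit global convergence results [6]. They also allow transient bounds to be prescribed for uncertain agents [17]. Recently, Schaa, Charitidou, Dimarogonas and Berger [16] gave a model-free funnel controller for agents of arbitrary relative degree $r\ge 2$, in which one agent of the tree keeps a prescribed distance to a moving virtual leader.

The distances along a tree do not determine its shape. For $m$ agents in $\mathbb R^n$, the specification in [16] leaves $m(n-1)$ angles free. Existing remedies change the feedback, for instance by letting neighbors exchange angular variables [2, 18]. However, the trajectory of the virtual leader is at the designer's disposal, and the free angles respond to it. This raises the question whether the leader, attached by a single distance constraint, can steer all of them with the feedback left as it is.

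Related controllability questions have been studied for other models. A linear consensus network with one leader is uncontrollable as soon as a nontrivial graph automorphism fixes the leader [15]. Nonlinear formations are approximately path-controllable under graph conditions when every edge carries an input [5]. The rigid-link model used below is due to Kawashima and Egerstedt [9], who measured the instantaneous influence of leaders with it. A chain of trailers is controllable [10], and its structure in any dimension is that of an iterated prolongation [14]. A single dragged link moves by Möbius transformations [7, 11, 4]. Closest to our result is a theorem of Hausmann [8] on articulated arms, whose reachable sets are orbits of a product of Möbius groups. His equations correspond to the case in which every agent is a leaf attached to the leader.

These results do not cover a branched tree with undirected edges, where each link is affected by all links behind it and identical branches receive the same input. To our knowledge, the reachable sets of such a system have not been described. We call leaves with the same parent and the same edge length *twins*, and prove the following.

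1) For narrow funnels and compatible initial data, the closed loop of [16] follows the rigid-link model on bounded time intervals (Theorem 3.1).
2) In this model, two generic shapes can be steered into each other if, and only if, they differ by an orientation-preserving Möbius transformation on each class of twins. From a generic shape, every continuous motion that respects this restriction can be followed arbitrarily closely (Theorem 3.6).
3) Under the conditions of 1), one leader trajectory performs such a maneuver to a given accuracy for all agent dynamics and disturbances (Corollary 3.8).

No genericity is required of the edge lengths. Thus four twins produce a conserved cross-ratio, whereas any number of identical longer branches produce no additional conserved quantity. The main step is to continue the adjoint equation to complex time, in the spirit of Ziglin's non-integrability method [19]. Every branch other than a leaf has a pole there, which the remaining branches cannot cancel.

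Section 2 introduces the controller and the model, and Section 3 contains the results. Section 4 gives examples and Section 5 concludes.

**Notation.** We write $v\cdot w=v^\top w$, also on $\mathbb C^n$, and $v\perp w$ if $v\cdot w=0$. The Euclidean norm is $\|\cdot\|$. For a space $\mathfrak a$ of vector fields, $\mathfrak a(\zeta)$ is the span of their values at $\zeta$ and $\mathfrak a(\zeta)^\perp$ is its annihilator. A property holds *generically* if it holds outside a proper algebraic subset. A subvariety of a product *dominates* a factor if its projection to that factor is dense.

## 2. Preliminaries and Problem Formulation

### 2.1. Rooted Trees and Shapes

Let $n\ge2$ and consider a tree on $\{0\}\cup V$, where the root $0$ is the leader and $V=\{1,\dots,m\}$ are the agents. Agent $i$ has a parent $\pi(i)$ and a desired distance $d_i>0$ to it. The set of children of a vertex $i$ is $C_i$. An agent is a *leaf* if it has no children, and *inner* otherwise. A *twin class* is a maximal set of leaves with the same parent and the same $d_i$; it may be a singleton.

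A *shape* is a point $\zeta=(q_1,\dots,q_m)$ of $Q=(S^{n-1})^m$. Together with the leader position $x_0$, it determines the positions $x_i=x_{\pi(i)}+d_iq_i$. Note that a shape includes the orientation of the formation.

### 2.2. Möbius Transformations and Lie Brackets

The vector fields $B_v(q)=(q\cdot v)q-v$ on $S^{n-1}$, $v\in\mathbb R^n$, satisfy
$$[B_v,B_w](q)=(q\cdot v)w-(q\cdot w)v. \tag{2.1}$$
Together with $\mathfrak{so}(n)$ they span the Lie algebra of the group $\mathrm{M\ddot ob}\cong SO^+(n,1)$ of orientation-preserving Möbius transformations, which acts projectively on the sphere [4, Section 2.5]. This group is transitive on ordered pairs of distinct points. On triples of distinct points it is transitive if $n\ge3$, and has two orbits, the cyclic orders, if $n=2$. It preserves the cross-ratio
$$\frac{\|q_1-q_2\|\,\|q_3-q_4\|}{\|q_1-q_3\|\,\|q_2-q_4\|}. \tag{2.2}$$

Let $\Gamma$ be the product of one copy of $SO(n)$ for each inner agent and one copy of $\mathrm{M\ddot ob}$ for each twin class. It acts on $Q$, each Möbius factor acting simultaneously on all members of its class. We denote its Lie algebra of vector fields by $\mathfrak g$.

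We will use the Rashevskii–Chow theorem [1]. If a family of vector fields and its iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward integral curves of the family. For dimension theory of semialgebraic and complex algebraic sets we refer to [3, 12].

### 2.3. Funnel Control

The agents obey
$$x_i^{(r)}=f_i\big(\delta_i(t),x_i,\dots,x_i^{(r-1)}\big)+u_i,\qquad i\in V, \tag{2.3}$$
with $r\ge2$, unknown $C^1$ functions $f_i$ and unknown disturbances $\delta_i\in L^\infty$. Fix functions $\varphi_i\in C^{r-1}$ with bounded derivatives, $\varphi_i(0)=1$ and $0<\beta<\varphi_i(t)<1$ for $t>0$. With $y_i=x_i-x_{\pi(i)}$ and $0<\varepsilon\le\frac12\min\{1,d_1,\dots,d_m\}$, the funnel constraints are
$$\big|\,\|y_i(t)\|-d_i\big|<\varepsilon\varphi_i(t). \tag{2.4}$$
Equivalently $|\sigma_i|<\rho_i$, where $\sigma_i=\|y_i\|^2-d_i^2-\varepsilon^2\varphi_i^2$ and $\rho_i=2\varepsilon d_i\varphi_i$. The controller of [16], with symmetric funnels and $\theta_i=\varepsilon$, reads
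$$\begin{gathered}
\kappa_i=\frac{2\sigma_i}{(\rho_i^2-\sigma_i^2)^3},\qquad \xi_i^\star=-\kappa_iy_i+\sum_{j\in C_i}\kappa_jy_j,\\
e_{i,1}=\dot x_i-\xi_i^\star,\qquad e_{i,l+1}=\dot e_{i,l}+k_{i,l}e_{i,l},\qquad u_i=\frac{-e_{i,r-1}}{\varepsilon^2-\|e_{i,r-1}\|^2},
\end{gathered}\tag{2.5}$$
with fixed gains $k_{i,l}>0$.

**Lemma 2.1** ([16, Theorem 3.1]). *Let the leader have exactly one child, and let $x_0\in C^r$ be bounded together with its derivatives. If (2.4) and $\|e_{i,r-1}\|<\varepsilon$ hold at $t=0$ for all $i$, then (2.3), (2.5) has a unique global solution. Its states and inputs are bounded, and these inequalities hold for all $t\ge0$.*

### 2.4. Problem Formulation

In the *rigid-link model* [9] the agent velocities have the form of $\xi^\star$, with coefficients $\tau_i$ that keep the lengths exactly constant:
$$v_i=-\tau_iq_i+\sum_{j\in C_i}\tau_jq_j,\qquad q_i\cdot(v_i-v_{\pi(i)})=0,\qquad i\in V. \tag{2.6}$$
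The leader velocity $v_0=v$ is the input. Starting from the leaves, define
$$M_i=I+\sum_{j\in C_i}\frac{q_jq_j^\top}{h_j},\qquad s_i=M_i^{-1}q_i,\qquad h_i=q_i\cdot s_i. \tag{2.7}$$
On $Q$ we have $M_i\succeq I$ and $h_i>0$.

**Lemma 2.2.** *System (2.6) has a unique solution, given by $\tau_i=-(q_i\cdot v_{\pi(i)})/h_i$ and $v_i=(q_i\cdot v_{\pi(i)})s_i/h_i$.*

*Proof.* Once the formula for $\tau_j$ is known for all $j\in C_i$, the first equation in (2.6) is equivalent to $M_iv_i=-\tau_iq_i$. The second then becomes $q_i\cdot v_{\pi(i)}=-\tau_ih_i$. ∎

We obtain the driftless control system
$$\dot x_0=v,\qquad \dot\zeta=X_v(\zeta):=\big((v_i-v_{\pi(i)})/d_i\big)_{i\in V}, \tag{2.8}$$
which is linear in $v$ and rational in $\zeta$. Our objective is to relate (2.8) to the closed loop and to find its reachable sets. In (2.8) the root may have any number of children.

Let $\mathfrak h$ be the span of all iterated brackets of length at least two of the fields $X_v$ with constant $v$. A leaf satisfies $\dot q_i=B_{v_{\pi(i)}}(q_i)/d_i$, which is the same Möbius field for all its twins. An inner agent satisfies $\dot q_i=(\dot q_iq_i^\top-q_i\dot q_i^\top)q_i$. Hence $X_v$ is a combination of fields from $\mathfrak g$ with functions as coefficients. Such combinations are closed under brackets, so
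$$X_v(\zeta)\in\mathfrak g(\zeta),\qquad\mathfrak h(\zeta)\subseteq\mathfrak g(\zeta). \tag{2.9}$$

## 3. Main Results

### 3.1. Narrow Funnels

**Theorem 3.1.** *Let the tree and $x_0$ be as in Lemma 2.1, let $T>0$, and let $\bar x(t)$ be the agent positions along a solution of (2.8) with leader trajectory $x_0$. There is a constant $K$, independent of $\varepsilon$, $f_i$ and $\delta_i$, with the following property. If the initial data of (2.3), (2.5) satisfy*

1) *$\|x(0)-\bar x(0)\|\le\sqrt\varepsilon$, and (2.4) at $t=0$,*
2) *$\|\dot x_i(0)\|\le1$ and $\|e_{i,l}(0)\|<\varepsilon$ for all $i\in V$ and $1\le l\le r-1$,*

*then $\|x(t)-\bar x(t)\|\le K\sqrt\varepsilon$ for all $t\in[0,T]$.*

*Proof.* Lemma 2.1 applies. The constant $K$ may grow from line to line.

*Step 1: We bound the velocity error.* By (2.5),
$$\|e_{i,l}\|_\infty\le\max\{\|e_{i,l}(0)\|,\ \|e_{i,l+1}\|_\infty/k_{i,l}\}.$$
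Hence $\dot x=\xi^\star+e$ with $\|e\|\le K\varepsilon$.

*Step 2: We show that $\int_0^T\|\kappa\|\,dt\le K$.* The sum of $\xi_j^\star$ over $i$ and its descendants is $-\kappa_iy_i$, and $\|y_i\|\ge d_i/2$. Thus $\|\kappa\|\le K\|\xi^\star\|$, and in particular $\|\kappa(0)\|\le K$. Let
$$L=\tfrac12\sum_{i\in V}\big((\rho_i^2-\sigma_i^2)^{-2}-\rho_i^{-4}\big)\ge0 .$$
Then $\partial L/\partial\sigma_i=\kappa_i$, and convexity in $\sigma_i$ gives $L(0)\le\sum_i\sigma_i(0)\kappa_i(0)\le K$. Moreover,
$$\Big|\frac{\partial L}{\partial\rho_i}\Big|=\frac{2\rho_i\big(1-(1-\sigma_i^2/\rho_i^2)^3\big)}{(\rho_i^2-\sigma_i^2)^3}\le3|\kappa_i| .$$
Since $\dot x_0$ and $\dot\varphi_i$ are bounded,
$$\dot L\le2\sum_i\kappa_i\,y_i\cdot\dot y_i+K\|\kappa\|\le-2\,\xi^\star\cdot\dot x+K\|\kappa\|\le-\|\xi^\star\|^2+K .$$
Integration and the Cauchy–Schwarz inequality prove the claim.

*Step 3: We compare the solutions.* Put $\Delta=x-\bar x$, $\bar y_i=d_iq_i$ and $\bar\kappa_i=\tau_i/d_i$, which is bounded. Both motions have the same leader, so
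$$\begin{aligned}
\tfrac{d}{dt}\|\Delta\|^2&=2\Delta\cdot e-2\sum_i(\kappa_iy_i-\bar\kappa_i\bar y_i)\cdot(y_i-\bar y_i)\\
&=2\Delta\cdot e-\sum_i\Big((\kappa_i-\bar\kappa_i)(\|y_i\|^2-d_i^2)+(\kappa_i+\bar\kappa_i)\|y_i-\bar y_i\|^2\Big)\\
&\le K(1+\|\kappa\|)(\varepsilon+\|\Delta\|^2).
\end{aligned}$$
Gronwall's lemma and Step 2 finish the proof. ∎

**Remark 3.2.** For small $\varepsilon$, conditions 1) and 2) can always be met. Take $y_i(0)=(d_i^2+\varepsilon^2)^{1/2}q_i(0)$, so that $\kappa(0)=0$, and choose the initial derivatives successively so that $e_{i,l}(0)=0$. If the derivatives of $x_0$ and $\varphi_i$ of orders $1,\dots,r-2$ vanish at $0$, this just means that the agents start at rest.

### 3.2. A Single Branch

In this subsection and the next, all variables are complex, including time. Let $\mathbb S=\{q\in\mathbb C^n:q\cdot q=1\}$. Its closure $\bar{\mathbb S}\subset\mathbb{CP}^n$ is a smooth irreducible quadric. Put $\bar Q=\bar{\mathbb S}^m$. Let $Q^\circ\subseteq\mathbb S^m$ be the Zariski open set on which (2.7) yields invertible $M_i$ and nonzero $h_i$ for all agents. It contains $Q$, and (2.9) holds on it. The fields in $\mathfrak g$ are holomorphic on $\bar Q$.

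For $a\in C_0$, *branch $a$* consists of $a$ and its descendants. By Lemma 2.2 the branches share the input but are otherwise uncoupled:
$$\bar Q=\prod_{a\in C_0}\bar Q_a,\qquad X_v=\sum_{a\in C_0}X^a_v .$$
We write $Q_a^\circ,\mathfrak g_a,\mathfrak h_a$ for the objects belonging to branch $a$.

Fix $a$ and drop this index from $q,d,M,s,h$. Let $F$ be the tree with root $a$ whose agents are the descendants of $a$, and let $z\in\bar Q_F$ be its shape. Then $\bar Q_a=\bar{\mathbb S}\times\bar Q_F$, the matrix $M$ depends only on $z$, and
$$X_v^a=\frac{q\cdot v}{h}\,Y+\frac1d\big(B_v(q),0\big),\qquad Y=\Big(\frac{s-hq}{d},\,X^F_s(z)\Big). \tag{3.1}$$
For $v\perp q$ this reduces to $(-v/d,0)$: the root swings around $a$ while the agents of the branch stand still. Define
$$H_a=\{(q,z)\in\mathbb S\times Q_F^\circ:\ \det M(z)\ne0,\ h=0\},$$
and let $\bar H_a$ be its closure in $\bar Q_a$. For a leaf, $H_a$ is empty and $X_v^a=B_v/d$ is holomorphic everywhere.

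**Lemma 3.3.** *Let $a$ be inner. Then*

a) *$H_a$ is a smooth hypersurface on which $s\notin\mathbb Cq$, and each of its irreducible components dominates both $\bar{\mathbb S}$ and $\bar Q_F$;*

b) *the derivative $Yh$ is nonzero at some point of $H_a$;*

c) *$X_v^a$ is holomorphic on $\bar Q_a\setminus\bar H_a$.*

*Proof.* a) On $H_a$ we have $s\ne0$, $s\cdot q=0$ and $q\cdot q=1$, so $s\notin\mathbb Cq$. The derivative of $h$ in a direction $(\eta,0)$ with $\eta\perp q$ is $2s\cdot\eta$, which is therefore nonzero for some $\eta$. Thus $H_a$ is smooth and its projection to $Q_F^\circ$ is a submersion. Each component is invariant under simultaneous rotation of all links by the connected group $SO(n,\mathbb C)$, which is transitive on $\mathbb S$.

b) Choose a real $z_0$ in which all $q_j$ equal the first basis vector. Then $M=\operatorname{diag}(\mu,1,\dots,1)$ with $\mu>1$. At
$$q=\pm(\mu-1)^{-1/2}(\sqrt\mu,\mathrm i,0,\dots,0)$$
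we have $h=0$ and $s\cdot s=-1/\mu$. On $H_a$,
$$Yh=\tfrac2d\,s\cdot s+q\cdot(X_s^FM^{-1})q .$$
The first term is even in $q$ and the second is odd. Hence $Yh\neq0$ at one of the two points.

c) Constant fields on $\mathbb C^n$ extend holomorphically to $\mathbb{CP}^n$. By (2.8), $X_v^a$ therefore has no pole where the velocities $v_i$ have none. As $\bar Q_a$ is smooth, it suffices to consider each irreducible hypersurface. We call a rational function *regular* if it has no pole along the hypersurface in question.

Suppose first that the hypersurface dominates $\bar Q_F$. Let $[q^0:\hat q]$ be local homogeneous coordinates of $q$, and note that $\hat q\ne0$ on $\bar{\mathbb S}$. With $\hat h=\hat q\cdot M^{-1}\hat q$, Lemma 2.2 gives, for leaves as well,
$$\frac{qq^\top}{h}=\frac{\hat q\hat q^\top}{\hat h},\qquad v_i=\frac{\hat q\cdot v}{\hat h}\,w_i\quad\text{with }w_i\text{ regular}, \tag{3.2}$$
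for all agents $i$ of the branch. So a pole requires $\hat h=0$. Each component of $\{q^0=0\}$ contains one of the points $\hat q=(1,\pm\mathrm i,0,\dots,0)$, $z=z_0$, where $\hat h=1/\mu-1\ne0$. A polar hypersurface of this kind therefore lies in $\bar H_a$.

Every other hypersurface has the form $\bar{\mathbb S}\times E$. We show by induction on the size of the branch that all velocities are regular along it; for a leaf there is no such hypersurface. Write $M^{-1}=\chi^kN$, where $\chi$ is a local equation of $E$, $k\in\mathbb Z$, and $N$ is regular, symmetric and not identically zero on $E$. Then $q\cdot Nq$ does not vanish identically on $\mathbb S\times E$, so $v_a=(q\cdot v)Nq/(q\cdot Nq)$ is regular. If the linear maps $v_a\mapsto v_i$ in $F$ are regular along $E$, we are done.

Otherwise $E$ is the preimage of a polar hypersurface in the branch of a single child $j\in C_a$. By the induction hypothesis that hypersurface is of the first kind, so (3.2) applies to $j$. Thus $M=M'+\hat q_j\hat q_j^\top/\hat h_j$ with $M'$ regular. Choose a regular $w\perp\hat q_j$ that does not vanish identically on $E$. The identity $w=M^{-1}M'w$ forces $k\le0$, so $1/h$ is regular. Consequently
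$$\frac{\hat q_j\cdot v_a}{\hat h_j}\,\hat q_j=Mv_a-M'v_a=\frac{q\cdot v}{h}\,q-M'v_a$$
is regular. By (3.2), so are all velocities in the branch of $j$. The other children contribute no pole along $E$. ∎

We now pass to covectors. A *lifted trajectory* is a holomorphic solution of $\dot\zeta=X_{v(t)}(\zeta)$, $\dot\lambda=-\partial_\zeta\big(\lambda(X_{v(t)})\big)$, away from the poles. Along it,
$$\tfrac{d}{dt}\lambda(X)=\lambda([X_{v(t)},X]) \tag{3.3}$$
for every field $X$. Define $P\in\mathbb C^n$ and a skew form $\omega$ by
$$P\cdot w=\lambda(X_w),\qquad\omega(v,w)=\lambda([X_v,X_w]).$$
Then $\dot P=\omega(v,\cdot)$. Both quantities are sums of contributions $P_a,\omega_a$ of the branches. If $\lambda\in\mathfrak h(\zeta)^\perp$ at one time, then all derivatives of $\lambda(X)$, $X\in\mathfrak h$, vanish at that time by (3.3). In this case $\lambda$ stays in $\mathfrak h(\zeta)^\perp$, $\omega=0$, and $P$ is constant.

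**Lemma 3.4.** *Let $a$ be inner. Consider a holomorphic curve in $T^*\bar Q_a$, defined on a disc around $t=0$, whose base point lies in $H_a$ at $t=0$. Assume that for $t\ne0$ it is a lifted trajectory over $Q_a^\circ$, and that $P_a$ extends holomorphically to $t=0$. Then*

a) *$h\omega_a$ extends holomorphically to $t=0$;*

b) *$\omega_a\equiv0$, provided that $h\omega_a$ vanishes at $t=0$ and the input is $v=g\eta$, where the scalar $g$ and the vector $\eta$ are holomorphic on the disc, $q\cdot\eta=0$ and $s\cdot\eta\ne0$.*

*Proof.* *Step 1: We compute $\omega_a$ on $T^*Q_a^\circ$.* Define $P^F\cdot w=\lambda(0,X_w^F)$ and $p=P^F-P_a$. By (3.1), $X^a_s=(0,X_s^F)$, so $p\cdot s=0$.

Write (3.1) as $X^a_v=\alpha_vY+S_v$. At a point where $v,w\perp q$, the coefficients $\alpha_v,\alpha_w$ vanish, and
$$[X^a_v,X^a_w]=(S_v\alpha_w-S_w\alpha_v)Y+[S_v,S_w]=0,$$
by $S_v\alpha_w=-(v\cdot w)/(dh)$ and (2.1). Hence $\omega_a(v,\cdot)$ is a multiple of $q$ whenever $v\perp q$.

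Take any lifted trajectory with $v\perp q$. All dependence of (3.1) on $z$ carries the factor $q\cdot v$, so $z$ and the $z$-component of $\lambda$ are constant. Then $P^F$ is constant, and $\dot p=-\omega_a(v,\cdot)=\gamma q$ for a scalar $\gamma$. Differentiating $p\cdot s=0$, with $\dot s=-M^{-1}v/d$, gives
$$\dot p=-\omega_a(v,\cdot)=\frac{p\cdot M^{-1}v}{dh}\,q. \tag{3.4}$$
Such a trajectory passes through every covector with any prescribed $v\perp q$. A skew form is determined by its values on $q^\perp\times\mathbb C^n$, so for all $v,w$,
$$d\,h\,\omega_a(v,w)=(q\cdot v)(M^{-1}p\cdot w)-(q\cdot w)(M^{-1}p\cdot v). \tag{3.5}$$
Along the given curve $p$ is holomorphic, which proves a).

*Step 2: We prove b).* By (3.5), $M^{-1}p\in\mathbb Cq$ at $t=0$. Since $q\cdot M^{-1}p=s\cdot p=0$, it follows that $p(0)=0$. Using $\dot h=-2s\cdot v/d$, equation (3.4) becomes
$$h\,\dot p=-\dot h\,\frac{p\cdot M^{-1}\eta}{2\,s\cdot\eta}\,q .$$
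Let $h$ vanish to order $k\ge1$, and suppose that $p=t^lp_0+O(t^{l+1})$ with $l\ge1$ and $p_0\ne0$. Comparing leading terms gives, at $t=0$,
$$l\,p_0=-k\,\frac{p_0\cdot M^{-1}\eta}{2\,s\cdot\eta}\,q .$$
Multiplying by $M^{-1}\eta$ yields $(l+k/2)\,p_0\cdot M^{-1}\eta=0$, and then $p_0=0$, a contradiction. Thus $p\equiv0$, and $\omega_a\equiv0$ by (3.5). ∎

### 3.3. Several Branches

An irreducible algebraic hypersurface $Z\subset Q^\circ$ is called *invariant* if all $X_v$ are tangent to it. Part a) below excludes further conserved quantities. Part b) excludes walls that could split an orbit of $\Gamma$ into several reachable sets.

**Proposition 3.5.** *For every rooted tree and all positive lengths,*

a) *$\mathfrak h(\zeta)=\mathfrak g(\zeta)$ for generic $\zeta\in Q^\circ$;*

b) *all fields in $\mathfrak g$ are tangent to every invariant hypersurface.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial.

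*Step 1: We prove both claims for a single inner branch $a$.* This is the prolongation argument familiar from trailer systems [10, 14]. Use the coordinates $(q,x_a,z)$, with $x_a=x_0+dq$, on $\mathbb C^n\times Q_a^\circ$. By (3.1), the distribution $D$ spanned by the fields $(v,X_v^a)$ is spanned by the tangent fields of $\mathbb S$ and by $(0,s,X_s^F)$.

The bracket of a tangent field $\eta$ of $\mathbb S$ with the latter field is $(0,M^{-1}\eta,X^F_{M^{-1}\eta})$. Hence every $(0,w,X_w^F)$ with constant $w$ is a section of $D+[D,D]$. By a) for $F$ and (2.9), $D$ and its brackets generically span at least $T\mathbb S\oplus\mathbb C^n\oplus\mathfrak g_F$. They also span exactly $D\oplus\mathfrak h_a$. Restricting to vectors that leave $x_0$ fixed gives $\mathfrak h_a\supseteq T\mathbb S\oplus\mathfrak g_F=\mathfrak g_a$ at generic points, and equality follows from (2.9).

An invariant hypersurface of $Q_a^\circ$ is tangent to all $(v,0)$ with $v\perp q$. It therefore equals $(\mathbb S\times Z_F)\cap Q_a^\circ$ for a hypersurface $Z_F\subset Q_F^\circ$. Tangency to $Y$ for generic $q$ shows that $Z_F$ is invariant, and b) for $F$ applies.

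*Step 2: We treat the leaves in $C_0$ together,* as in [8]. Their twin classes have distinct lengths $\ell_1,\dots,\ell_k$. The brackets of length $l$ span the tuples $(\ell_1^{-l}A,\dots,\ell_k^{-l}A)$, where $A$ ranges over $\mathfrak{so}(n)$ for even $l$ and over the fields $B_v$ for odd $l$. By the Vandermonde determinant in $\ell_1^{-2},\dots,\ell_k^{-2}$, the brackets with $l\ge2$ span the whole product of Möbius algebras. So $\mathfrak h=\mathfrak g$ at every point of this factor.

*Step 3: We reduce both claims to the vanishing of the $\omega_a$.* If an invariant hypersurface $Z$ does not dominate $\bar Q_a$ for some inner $a\in C_0$, then it is the preimage of an invariant hypersurface of $Q_a^\circ$, and Step 1 applies. So in b) we may assume that $Z$ dominates all these factors.

For a), let $\mathcal N$ be the bundle $\mathfrak h^\perp$ over the set where $\dim\mathfrak h(\zeta)$ is maximal. For b), let $\mathcal N$ be the conormal bundle of the smooth part of $Z$. In both cases $\mathcal N$ is a connected complex manifold, is contained in $\mathfrak h^\perp$, and is locally preserved by lifted trajectories.

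Suppose that $\omega_a$ vanishes on a nonempty open subset of $\mathcal N$, for an inner $a$. Then it vanishes on all of $\mathcal N$. Repeated use of (3.3) shows that $\mathcal N$ annihilates $\mathfrak h_a$. By Step 1, dominance and continuity, it annihilates $\mathfrak g_a$.

If this holds for all inner $a\in C_0$, then $\omega=0$ shows that the total contribution of the leaves in $C_0$ vanishes too. The same argument with Step 2 then shows that $\mathcal N$ annihilates $\mathfrak g$. This gives a) or b), respectively.

*Step 4: We continue covectors through a pole.* Let $v(\zeta)$ be a local holomorphic function such that $U(\zeta)=X_{v(\zeta)}(\zeta)$ extends holomorphically across the poles. Let $\zeta(t)$ be an integral curve of $U$ on a small disc that avoids the poles for $t\ne0$. Take $\lambda_1\in\mathfrak h(\zeta(t_1))^\perp$ with $t_1\ne0$. Along the lifted trajectory through $\lambda_1$, the vector $P$ equals a constant $P_0$, so the adjoint equation reads
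$$\dot\lambda=-\partial_\zeta\big(\lambda(U)\big)+P_0\cdot\partial_\zeta v .$$
This is an inhomogeneous linear equation whose coefficients are holomorphic on the whole disc. Hence $\lambda(t)$ extends holomorphically to the disc. By the identity theorem, $P=P_0$ and $\omega=0$ for all $t\ne0$. In particular, the extension is a lifted trajectory there.

*Step 5: We treat a pole of one branch.* Let $\zeta^*\in\bar Q$ satisfy $\zeta_a^*\in H_a$ and $\zeta_b^*\notin\bar H_b$ for $b\ne a$. We claim that
$$\omega_a=0\quad\text{on }\mathfrak h(\zeta)^\perp\quad\text{for all }\zeta\in Q^\circ\text{ near }\zeta^*. \tag{3.6}$$
By Lemma 3.3 a), there is a holomorphic $v(\zeta)$ near $\zeta^*$ with $q_a\cdot v=0$ and $s_a\cdot v\ne0$. By (3.1) and Lemma 3.3 c), the field $U$ is holomorphic, and $Uh_a=-2s_a\cdot v/d_a\ne0$. So each nearby $\zeta$ lies on a short integral curve that meets $\{h_a=0\}$ exactly at $t=0$.

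Continue $\lambda\in\mathfrak h(\zeta)^\perp$ along this curve by Step 4. Then
$$P_a=P_0-\sum_{b\ne a}P_b,\qquad\omega_a=-\sum_{b\ne a}\omega_b$$
are holomorphic at $t=0$. Lemma 3.4 b) gives (3.6). Since $H_a\ne\emptyset$ for every inner $a$, claim a) follows from Step 3.

*Step 6: We prove b).* Fix an inner $a\in C_0$ and write $\bar Q=\bar Q_a\times\bar Q'$. By Lemma 3.3 b), choose a component $H_a^0$ of $H_a$ on which $Y_ah_a\not\equiv0$. The closure $\bar Z$ is compact and dominates $\bar Q_a$, so it projects onto $\bar Q_a$. Hence $\bar Z\cap(\bar H_a^0\times\bar Q')$ has an irreducible component $W$ that dominates $\bar H_a^0$. Since $\bar Z$ is an irreducible hypersurface meeting $Q^\circ$,
$$\bar H_a^0\times\bar Q'\not\subseteq\bar Z. \tag{3.7}$$
Thus $W$ has codimension two in $\bar Q$.

If a generic point of $W$ satisfies $\zeta_b\notin\bar H_b$ for all $b\ne a$, then (3.6) gives $\omega_a=0$ on an open subset of $\mathcal N$, as Step 3 requires. Otherwise, by dimension,
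$$W=\bar H_a^0\times\bar H_b^0\times\bar Q''$$
for an inner $b\ne a$ and a component $H_b^0$ of $H_b$, where $\bar Q''$ collects the remaining branches. We show that this is impossible.

*Step 6a: We parametrize a piece of $Z$.* Let $\zeta^*$ be a generic point of $W$. There $Y_ah_a\ne0$, and $q_a,q_b$ are linearly independent by Lemma 3.3 a). Neither $q_a$ nor $s_b$ lies in $\mathbb Cq_b$, so near $\zeta^*$ there is a holomorphic $\eta$ with
$$q_b\cdot\eta=0,\qquad q_a\cdot\eta=1,\qquad s_b\cdot\eta\ne0 .$$
Put $v=h_a\eta$. By (3.1), the field $U$ is holomorphic, $Uh_a=Y_ah_a\ne0$ on $W$ near $\zeta^*$, and $Uh_b=-2h_a\,s_b\cdot\eta/d_b$. Along integral curves starting on $W$, the function $h_a$ therefore has a simple zero and $h_b$ a double zero at $t=0$.

These curves stay in $\bar Z$, because $U$ is tangent to its dense subset $Z$. As $U$ is transversal to $\{h_a=0\}$, they sweep out a local hypersurface. Hence they cover a nonempty open subset of $Z$.

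*Step 6b: We show that $\omega_b=0$ there.* Continue a covector from $\mathcal N$ along such a curve by Step 4. Then $P_a+P_b$ and $\omega_a+\omega_b$ are holomorphic at $t=0$. By (3.1),
$$P_c=\frac{\lambda(Y_c)}{h_c}\,q_c+\text{holomorphic terms},\qquad c\in\{a,b\}.$$
Since $q_a$ and $q_b$ are independent, $P_a$ and $P_b$ are holomorphic separately. Lemma 3.4 a) gives $\omega_a=O(1/t)$. Hence $\omega_b=O(1/t)$ and $h_b\omega_b=O(t)$. Lemma 3.4 b), applied to branch $b$, yields $\omega_b\equiv0$.

*Step 6c: We reach a contradiction.* By Step 3, $\mathfrak g_b$ is tangent to $Z$. In particular, $\bar Z$ is invariant under $SO(n,\mathbb C)$ acting on $q_b$ alone. By Lemma 3.3 a), the images of $H_b^0$ under this action fill a dense subset of $\bar Q_b$. So $W\subseteq\bar Z$ implies $\bar H_a^0\times\bar Q'\subseteq\bar Z$, contradicting (3.7). ∎

### 3.4. Reachable Shapes

We return to real shapes and real time.

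**Theorem 3.6.** *Consider (2.8) for any rooted tree, any positive lengths and any $n\ge2$.*

a) *Every solution satisfies $\zeta(t)\in\Gamma\zeta(0)$.*

b) *There is a proper algebraic subset $\Sigma\subset Q$ with the following property. Let $\zeta^0\notin\Sigma$, $T>0$, $\alpha>0$, and let $c:[0,T]\to\mathbb R^n\times\Gamma\zeta^0$ be a continuous path with initial shape $\zeta^0$. Then there is a $C^\infty$ leader trajectory, constant near $0$ and $T$, whose solution from $c(0)$ satisfies*
$$\|(x_0(t),\zeta(t))-c(t)\|<\alpha\qquad\text{for all }t\in[0,T].$$
*If the final shape of $c$ is not in $\Sigma$, the solution can be made to end exactly at $c(T)$.*

*In particular, a shape $\zeta^1\notin\Sigma$ is reachable from $\zeta^0\notin\Sigma$ if, and only if, $\zeta^1\in\Gamma\zeta^0$.*

*Proof.* a) By the argument for (2.9), a solution is an integral curve of a time-dependent field in $\mathfrak g$. The flow of such a field belongs to $\Gamma$.

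b) *Step 1: We describe the singular set.* Let $\nu$ be the maximum of $\dim\mathfrak g(\zeta)$ on $Q^\circ$, and let
$$\Sigma_0=\{\zeta\in Q^\circ:\dim\mathfrak h(\zeta)<\nu\}.$$
This is a proper algebraic subset by Proposition 3.5 a). Outside it, $\mathfrak h(\zeta)=\mathfrak g(\zeta)$ by (2.9).

Lifted trajectories preserve $\mathfrak h^\perp$, so the flows of the $X_v$ preserve $\Sigma_0$ and each of its irreducible components. By Proposition 3.5 b), the real points of the components of codimension one form a $\Gamma$-invariant set $\Sigma_1\subset Q$. The real points of the other components form an algebraic set $\Sigma_2$ of codimension at least two in $Q$.

*Step 2: We choose $\Sigma$.* The semialgebraic set $\{(\gamma,\zeta)\in\Gamma\times Q:\gamma\zeta\in\Sigma_2\}$ has the dimension of $\Gamma\times\Sigma_2$, which is at most $\dim\Gamma+\dim Q-2$. So the shapes over which its fiber has dimension at least $\dim\Gamma-1$ form a semialgebraic set of dimension less than $\dim Q$. Let $\Sigma$ be the union of the Zariski closure of this set, of $\Sigma_1\cup\Sigma_2$, and of the shapes in which two twins coincide.

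*Step 3: We steer within an orbit.* Let $\zeta^0\notin\Sigma$. The orbit $O=\Gamma\zeta^0$ is semialgebraic and homogeneous, hence an embedded submanifold, and it is connected. It misses $\Sigma_1$ and meets $\Sigma_2$ in a closed semialgebraic set of codimension at least two in $O$.

Therefore every connected open set $A\subseteq\mathbb R^n\times O$ stays connected when the points with shape in $\Sigma_2$ are removed. On the remaining open dense subset $A'$, the fields $(v,X_v)$ and their brackets span the tangent space. By the Rashevskii–Chow theorem, any two points of $A'$ are joined within $A'$ by a piecewise constant input. The system is driftless, so this motion can be reparametrized to take any given time, to be smooth, and to rest near its endpoints.

*Step 4: We follow the path.* Choose $0=t_0<\dots<t_N=T$ and connected open sets $A_k\subseteq\mathbb R^n\times O$ of diameter less than $\alpha$ that contain $c([t_{k-1},t_k])$. Let $c_0=c(0)$, pick $c_k\in A_k'\cap A_{k+1}'$ for $0<k<N$, and pick $c_N\in A_N'$. If the final shape is not in $\Sigma$, take $c_N=c(T)$. During $[t_{k-1},t_k]$, steer from $c_{k-1}$ to $c_k$ within $A_k'$. ∎

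The orbits of the Möbius group, recalled in Section 2.2, turn this into a test on the tree.

**Corollary 3.7.** *Let $k$ be the size of the largest twin class. For the model (2.8):*

a) *If $k\le2$, or if $k=3$ and $n\ge3$, any two shapes outside $\Sigma$ can be steered into each other.*

b) *If $k=3$ and $n=2$, two shapes outside $\Sigma$ can be steered into each other if, and only if, every class of three twins has the same cyclic order in both.*

c) *If $k\ge4$, the cross-ratio (2.2) of any four twins at distinct positions is conserved. The shapes reachable from any given shape form a null set.*

Theorem 3.6 applies to paths $c$ with constant leader position. Every admissible change between shapes outside $\Sigma$ can therefore be made while the leader stays in an arbitrarily small ball and returns to its starting point.

**Corollary 3.8.** *Let the leader have exactly one child, let $c$ be as in Theorem 3.6 b), and let $\alpha>0$. There are a smooth leader trajectory and $\varepsilon^*>0$, both independent of $f_i$ and $\delta_i$, such that the following holds. If $\varepsilon<\varepsilon^*$ and the initial data satisfy 1) and 2) of Theorem 3.1, with $\bar x(0)$ given by $c(0)$, then the closed loop (2.3), (2.5) keeps every agent within distance $\alpha$ of the position prescribed by $c(t)$ for all $t\in[0,T]$.*

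*Proof.* Apply Theorem 3.6 b) with a tolerance that gives position errors below $\alpha/2$, and keep the leader at rest after $T$. In Theorem 3.1, choose $\varepsilon^*$ with $K\sqrt{\varepsilon^*}<\alpha/2$. ∎

**Remark 3.9.** In the closed loop we obtain only approximate conservation of the cross-ratios. For a fixed leader trajectory, horizon and initial shape with distinct twins, Theorem 3.1 bounds their change by $O(\sqrt\varepsilon)$. We make no claim about arbitrarily long maneuvers at fixed $\varepsilon$.

## 4. Examples

The planar tree simulated in [16] has the edges $\{1,2\},\{1,3\},\{3,4\},\{3,5\}$, with the leader attached to agent 1. Only the leaves 4 and 5 share a parent, and their lengths $2.5$ and $3$ differ. All twin classes are thus singletons. The two components of the leader velocity steer the seven-dimensional rigid-link model between any two generic configurations.

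Next, attach the leader to a hub that carries $k\ge4$ legs, with all edges of length one. If each leg is a single edge, the $k$ leaves are twins. In the plane, the shapes reachable from a generic shape then form a set of dimension $4$, whatever $k$ is. If each leg consists of two edges, there are no twins, and all $2k+1$ angles can be steered between generic values.

Likewise, a complete binary tree with equal lengths satisfies Corollary 3.7 a) at every depth, and so does a complete ternary tree when $n\ge3$. Under linear consensus dynamics, all these symmetric graphs are uncontrollable [15].

The hub with two-edge legs also shows that an exceptional set is needed in Theorem 3.6. There $\Gamma$ is transitive on $Q$, yet two legs that coincide initially coincide forever, by uniqueness of solutions.

## 5. Conclusion

In the narrow-funnel limit, the angles that a distance-based tree controller leaves free can be steered by the virtual leader. For generic shapes the only obstruction is the common Möbius motion of twins, and the steering trajectory needs no model of the agents. The maneuvers are planned from a known initial shape, and our proof does not bound their length or the resulting inputs. Such bounds, an explicit description of $\Sigma$, and flexible graphs with cycles remain open.
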